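# Limits of the preconditioned spectral gradient method on nonlinear Poisson-type equations

Claude

*Autonomous unpublished manuscript*

The preconditioned spectral gradient (PSG) method has been applied, without line search, to $-\operatorname{div}(k(u)\nabla u)=f$ on the unit square, with the frozen-coefficient operator as preconditioner. We study what can be guaranteed when the preconditioning systems are solved exactly. Let $e^{2\pi r}$ bound the ratio between the extreme values of $k$ on the range of the solution. For $r<1$, the best worst-case local convergence factor of any steplength rule is exactly $2r/(1+r^2)$, and a constant step attains it. For $r>1$, no rule with nonnegative steps guarantees a uniform local linear estimate. The spectral step is worse than the unit step: its worst-case factor is at least $2r/(1-r^2)$ for $r\le\sqrt2-1$, and beyond that value it has no such guarantee. For each smooth solution, these bounds persist on fine five-point grids. Finally, for the continuous problem with $k(u)=1+u^2$, we construct smooth data with arbitrarily small solution and a starting point from which the PSG iterates keep a constant positive distance to the solution, while unit steps converge.

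**Keywords:** spectral gradient method, preconditioning, Poisson-type equations, Picard iteration, lower bounds

**AMS subject classification:** 65H10, 65J15, 65K05, 65N22

## 1. Introduction

We study iterative methods for the problem

$$-\operatorname{div}(k(u)\nabla u)=f\ \text{ in }\Omega=(0,1)^2,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$

where $k\in C^\infty(\mathbb R)$, $\inf k>0$ and $f\in L^2(\Omega)$. Put $M(u)v=-\operatorname{div}(k(u)\nabla v)$ and $g(u)=M(u)u-f$.

Luengo, Raydan, Glunt and Hayden [12] proved global convergence of a safeguarded PSG method for minimization. In their section 4.2 they apply the method to a discretization of (1), with $k(u)=1+u^2$ as one of two test cases. They treat $g$ as a gradient, take $M(u_j)$ as the preconditioner, following Averick and Ortega [1], and omit the line search. With exact solves in place of their SSOR approximation, the iteration is

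$$u_{j+1}=u_j+\tau_jz_j,\qquad z_j=-M(u_j)^{-1}g_j,\qquad g_j=g(u_j), \tag{2}$$

$$\tau_j=\frac1{\alpha_j},\qquad \alpha_{j+1}=-\alpha_j\frac{\langle g_{j+1}-g_j,z_j\rangle}{\langle g_j,z_j\rangle}. \tag{3}$$

Here $\alpha_0\in[\varepsilon,1/\varepsilon]$, and $\alpha_{j+1}$ is reset if it falls outside $(\varepsilon,1/\varepsilon)$. We assume $0<\varepsilon\le1/4$; in [12], $\varepsilon=10^{-10}$. The choice $\tau_j=1$ in (2) gives the Picard, or Kačanov, iteration.

For gradient fields the spectral step of Barzilai and Borwein [2] is well understood. Molina and Raydan [15] treat convex quadratics with a fixed preconditioner, and Yang and Yuan [17] obtain the sharp local factor $(\kappa-1)/(\kappa+1)$ when the derivative is symmetric positive definite with condition number $\kappa$. Heid and Wihler [7] prove convergence of suitably damped Kačanov iterations when there is a potential.

However, (1) has no potential in general [8], so these results do not apply. For nonsymmetric systems there is an analysis of the two-dimensional linear case [4], and there are globalized spectral residual methods [11,13]. For equations like (1), the Kačanov iteration is analyzed under a smallness condition on the data. See Khrais and Verfürth [10], who also observe divergence for large data. We know of no earlier sharp rate for (2) with data of arbitrary size.

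In this work we obtain such a rate. Fix $k$ and a compact interval $\mathcal I\ni0$ on which $k$ is not constant, and let

$$L=\log\frac{\max_{\mathcal I}k}{\min_{\mathcal I}k},\qquad r=\frac L{2\pi}.$$

We call $e^L$ the *contrast*. Let $\mathcal P$ be the class of problems (1) whose solution $u^*$ takes its values in $\mathcal I$. A *steplength rule* assigns to each starting point a sequence of real steps in (2). It may use any information, including $u^*$, so every line search is covered. A rule has *local factor* $q\in(0,1)$ on a problem if, for some $C$,

$$\|u_j-u^*\|\le Cq^j\|u_0-u^*\|\quad\text{for all $j$ and all $u_0$ near $u^*$}, \tag{4}$$

where $\|\cdot\|$ is the maximum norm. The constant and the neighborhood may depend on the problem. Theorem 3.1 gives the following worst-case thresholds for $q$ over $\mathcal P$.

| Steplength | Threshold for $q$ | No $q<1$ is guaranteed if the contrast exceeds |
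|---|---|---|
| best possible | $2r/(1+r^2)$, for $r<1$ | $e^{2\pi}\approx535.5$ (nonnegative steps) |
| unit | $2r$, for $r<1/2$ | $e^{\pi}\approx23.1$ |
| spectral | at least $2r/(1-r^2)$, for $r\le\sqrt2-1$ | $e^{2\pi(\sqrt2-1)}\approx13.5$ |

One might still expect PSG to converge when the contrast is close to one. Theorem 4.1 shows that it need not. For $k(u)=1+u^2$ it can fail although the solution and all the iterates are arbitrarily small in the maximum norm.

The remaining sections are arranged as follows. In section 2 we determine the possible spectra of the preconditioned Jacobian. In section 3 we prove the bounds in the table and transfer them to finite differences. In section 4 we construct the nonconvergent iteration.

## 2. Preconditioned Jacobian

Let $H=H_0^1(\Omega)$, and let $Y$ be the space of continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$. Starting points are taken in $Y\cap H$. If $\Phi'=k$ and $\Phi(0)=0$, then (1) reads $-\Delta\Phi(u)=f$, so it has exactly one solution $u^*\in Y\cap H$. We call the problem *smooth* if $u^*\in C^\infty(\overline\Omega)$. For $u\in Y$ define

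$$(v,\varphi)_u=\int_\Omega k(u)\nabla v\cdot\nabla\varphi,\qquad T(u)=M(u)^{-1}f.$$

The form is extended bilinearly to complex functions. Then $z_j=T(u_j)-u_j$, and (3) becomes

$$\alpha_{j+1}=\alpha_j\left(1-\frac{(z_{j+1},z_j)_{u_{j+1}}}{(z_j,z_j)_{u_j}}\right). \tag{5}$$

We use the following theorem of Meyers [14] and Gröger [6].

**(M)** *Given a bounded Lipschitz domain and $0<a_-\le a_+$, there are $p>2$ and $C$ such that, for every measurable $a$ with $a_-\le a\le a_+$, the operator $-\operatorname{div}(a\nabla\,\cdot)$ is an isomorphism from $W_0^{1,p}$ onto $W^{-1,p}$ whose inverse has norm at most $C$.*

In two dimensions $L^2\subset W^{-1,p}$, and $W_0^{1,p}$ embeds compactly in $Y$.

**Lemma 2.1.** The map $T:Y\to Y\cap H$ is smooth, and $K=T'(u^*)$ is compact on $Y$. Let $w=\log k(u^*)$ and $\mu\in\mathbb C\setminus\{0\}$. Then $Kv=\mu v$ if and only if $\varphi=e^{w/\mu}v$ belongs to $Y\cap H$ and

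$$\operatorname{div}(e^{\zeta w}\nabla\varphi)=0,\qquad \zeta=1-1/\mu. \tag{6}$$

*Proof.* On a ball of $Y$ the coefficients $k(u)$ have common bounds; take $p$ from (M). The operator $M(u):W_0^{1,p}\to W^{-1,p}$ is invertible and depends smoothly on $u\in Y$. Hence $T$ is smooth from that ball into $W_0^{1,p}$, and $K$ is compact. Differentiating $M(u)T(u)=f$ gives

$$T'(u)v=M(u)^{-1}\operatorname{div}\big(k'(u)\,v\,\nabla T(u)\big). \tag{7}$$

Since $k'(u^*)\nabla u^*=e^w\nabla w$, the equation $Kv=\mu v$ says that $v\in Y\cap H$ and that $e^w(\nabla v+\mu^{-1}v\nabla w)$ is divergence free. This field equals $e^{\zeta w}\nabla\varphi$. Multiplication by $e^{\pm w/\mu}$ preserves $Y\cap H$, because $w$ is continuous and lies in $H^1$. □

The preconditioned Jacobian is $B=M(u^*)^{-1}g'(u^*)=I-K$.

Our examples use a hidden symmetry of the square. Let $\Psi$ map $\Omega$ conformally onto the unit disk $\mathbb D$, taking the center to $0$. It extends to a homeomorphism of the closures. Write $\Psi=e^{-t+i\theta}$, so that $t=0$ on the boundary. By conformal invariance,

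$$(v,\varphi)_u=\int_0^\infty\!\!\int_0^{2\pi}k(u)\,(v_t\varphi_t+v_\theta\varphi_\theta)\,d\theta\,dt. \tag{8}$$

A *radial problem* is one with $u^*=U(t)$, where $U$ is smooth, zero near $t=0$, and constant for large $t$. Then $u^*,f\in C_c^\infty(\Omega)$. A function of the form $V(t)e^{im\theta}$ has *mode* $m$.

**Theorem 2.1.** Let $D_r$ be the union of the two closed disks of radius $r$ centered at $1\pm ir$.

(i) For every problem in $\mathcal P$, the spectrum of $B$ lies in $D_r$.

(ii) Every point of $D_r$ is a limit of nonreal eigenvalues of $B$ that belong to radial problems in $\mathcal P$ and have eigenfunctions of mode 1.

*Proof.* Apart from $1\in D_r$, the spectrum consists of eigenvalues $\lambda=1-\mu$ with $\mu\ne0$. For $\zeta=1-1/\mu$ we have $|\operatorname{Im}\zeta|=|\operatorname{Im}\lambda|/|1-\lambda|^2$. Therefore

$$\lambda\in D_r\iff|1-\lambda|^2\le2r|\operatorname{Im}\lambda|\iff|\operatorname{Im}\zeta|\ge\pi/L .$$

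Testing (6) with $\bar\varphi$ gives $\int e^{\zeta w}|\nabla\varphi|^2=0$. The values of $w$ lie in an interval of length $L$. If $|\operatorname{Im}\zeta|<\pi/L$, the numbers $e^{\zeta w}$ lie in one open half-plane bounded by a line through the origin. This forces $\varphi=0$, and (i) follows.

For (ii) it suffices to approximate a number $\zeta_0$ with $|\operatorname{Im}\zeta_0|\ge\pi/L$ and $\operatorname{Re}\zeta_0\neq0$. For a radial problem and $\varphi=y(t)e^{i\theta}$, equation (6) is the system

$$y'=e^{-\zeta w}\tilde y,\qquad \tilde y'=e^{\zeta w}y. \tag{9}$$

Take the solution with $y=e^{-t}$ for large $t$, so that $\varphi=\Psi$ near the center, and put $E_w(\zeta)=y(0)$. This function is entire. By lemma 2.1, each of its nonreal zeros gives a nonreal eigenvalue with an eigenfunction of mode 1.

Let $d=\operatorname{sign}(\operatorname{Re}\zeta_0)\,\pi/|\operatorname{Im}\zeta_0|$, and define $t_*>0$ by $\coth t_*=e^{d\operatorname{Re}\zeta_0}$. Since $|d|\le L$, there are $U_1,U_2\in\mathcal I$ with $\log k(U_2)-\log k(U_1)=d$. Consider the step profile equal to $U_1$ for $t<t_*$ and to $U_2$ for $t>t_*$. Solving (9) gives

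$$E_w(\zeta)=e^{-t_*}\big(\cosh t_*+e^{\zeta d}\sinh t_*\big).$$

This vanishes at $\zeta_0$, because $e^{\zeta_0d}=-\coth t_*$.

Approximate the step profile in $L^1(0,t_*+1)$ by smooth profiles with values in $\mathcal I$, equal to $0$ near $t=0$ and to $U_2$ for $t\ge t_*+1$. By Gronwall's inequality for (9), the corresponding functions $E_w$ converge locally uniformly. By Hurwitz's theorem they have zeros tending to $\zeta_0$. □

The half-plane argument, and the resonance of two media whose conductivities have negative ratio, are classical for complex dielectrics [3]. Lemma 2.1 is what connects them with (2). The nonreal eigenvalues also confirm that $g$ is not a gradient.

## 3. Steplength rules

We first show how one nonreal eigenvalue limits the nonlinear iteration. Write $e_j=u_j-u^*$.

**Lemma 3.1.** Let $\lambda$ be a nonreal eigenvalue of $B$ and let $0<\rho\le1$. A rule all of whose steps satisfy $|1-\tau_j\lambda|\ge\rho$ has no local factor $q<\rho$.

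*Proof.* Suppose that (4) holds with $q<\rho$. Since $K$ is compact, there is a nonzero continuous complex functional $\ell$ on $Y$ with $\ell\circ B=\lambda\ell$. For small $e_0$, all the $e_j$ are small and $z_j=-Be_j+O(\|e_j\|^2)$. Every real $\tau$ satisfies $|\tau|\,|\operatorname{Im}\lambda|\le|1-\tau\lambda|$. Hence, with $C_1$ independent of the steps,

$$|\ell(e_{j+1})|\ge|1-\tau_j\lambda|\,\big(|\ell(e_j)|-C_1\|e_j\|^2\big).$$

The first factor may be replaced by $\rho$, since the resulting inequality is trivial when the second factor is negative. By induction, (4) and $q^2<\rho$,

$$\rho^{-j}|\ell(e_j)|\ge|\ell(e_0)|-C_1\sum_{i<j}\rho^{-i}\|e_i\|^2\ge|\ell(e_0)|-C_2\|e_0\|^2 .$$

The left side tends to zero. The right side is positive for $e_0=sv$, where $v\in C_c^\infty(\Omega)$ is real, $\ell(v)\ne0$ and $s>0$ is small. This is a contradiction. □

**Lemma 3.2.** Let $Bv=\lambda v$ with $v\neq0$, $\lambda$ nonreal, $\varepsilon<\operatorname{Re}\lambda<1/\varepsilon$ and $(v,v)_{u^*}=0$. Then the spectral rule (3) has no local factor $q<|\operatorname{Im}\lambda|/\operatorname{Re}\lambda$, however $\alpha_0$ is chosen.

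*Proof.* For complex $c,c'$ the hypothesis gives

$$(\operatorname{Re}cv,\operatorname{Re}c'v)_{u^*}=\tfrac12\operatorname{Re}(c\,\overline{c'})\,(v,\bar v)_{u^*}. \tag{10}$$

Start at $u_0=u^*+s\operatorname{Re}v$, and let $s\to0$ along a sequence on which $\alpha_0$ tends to some $a_0\in[\varepsilon,1/\varepsilon]$. Put $a_j=\operatorname{Re}\lambda$ for $j\ge1$, $c_0=1$ and $c_{j+1}=(1-\lambda/a_j)c_j\ne0$. We claim that, for each $j$,

$$\alpha_j\to a_j,\qquad e_j/s\to\operatorname{Re}(c_jv)\ \text{ in }Y\cap H .$$

If this holds for $j$, then $z_j/s\to-\operatorname{Re}(\lambda c_jv)$ in $Y\cap H$ by lemma 2.1. This gives the limit of $e_{j+1}/s$, and then that of $z_{j+1}/s$. By (5) and (10),

$$\alpha_{j+1}\to a_j\big(1-\operatorname{Re}(c_{j+1}/c_j)\big)=\operatorname{Re}\lambda,$$

so the reset is inactive for small $s$. This proves the claim.

The functions $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly independent, so (4) would imply $|c_j|=O(q^j)$. But $|c_{j+1}/c_j|=|\operatorname{Im}\lambda|/\operatorname{Re}\lambda$ for $j\ge1$. □

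**Theorem 3.1.** Let $0<q<1$.

(i) Suppose $r<1$. If $q>2r/(1+r^2)$, the constant step
$$\tau^*=\frac{1-r^2}{1+r^2}$$
has local factor $q$ on every problem in $\mathcal P$. If $q<2r/(1+r^2)$, there is a smooth problem in $\mathcal P$ on which no steplength rule has local factor $q$.

(ii) If $r>1$, there is a smooth problem in $\mathcal P$ on which no rule with nonnegative steps has any local factor below one.

(iii) If $q>2r$, the unit step has local factor $q$ on every problem in $\mathcal P$. If $q<2r$, this fails on some smooth problem in $\mathcal P$. For $r>1/2$, one problem serves for all $q<1$.

(iv) If $r\le\sqrt2-1$ and $q<2r/(1-r^2)$, there is a smooth problem in $\mathcal P$ on which the spectral rule does not have local factor $q$, however $\alpha_0$ is chosen. For $r>\sqrt2-1$, one problem serves for all $q<1$.

*Proof.* For $\tau>0$, theorem 2.1(i) bounds the spectral radius of $I-\tau B$ by

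$$\sqrt{(1-\tau)^2+\tau^2r^2}+\tau r .$$

This equals $2r/(1+r^2)$ for $\tau=\tau^*$, and $2r$ for $\tau=1$. If $q$ exceeds the spectral radius, then $I-\tau B$ has norm less than $q$ in an equivalent norm on $Y$. In that norm the smooth map $u\mapsto u+\tau(T(u)-u)$ is a $q$-contraction near $u^*$. This proves the positive assertions.

For the negative ones, note that $e^{i\beta}\in D_r$ for $0\le\beta\le\beta_r:=2\arctan r$. We use theorem 2.1(ii) to place an eigenvalue $\lambda$ close to a chosen point of $D_r$.

For (i), choose $e^{i\beta_r}$. Then $\min_{\tau\in\mathbb R}|1-\tau\lambda|=|\operatorname{Im}\lambda|/|\lambda|$ is as close as we wish to $\sin\beta_r=2r/(1+r^2)$, and lemma 3.1 applies.

For (ii), the same choice gives $\operatorname{Re}\lambda<0$. Hence $|1-\tau\lambda|\ge1$ for all $\tau\ge0$, and lemma 3.1 applies with $\rho=1$.

For (iii), choose $1+2ir$ and take $\rho=\min\{1,|1-\lambda|\}$.

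For (iv), choose $e^{i\beta}$ with $\beta=\min\{\beta_r,\pi/3\}$. The eigenfunction has mode 1, so $(v,v)_{u^*}=0$ by (8), and lemma 3.2 applies. Finally, $\tan\beta=2r/(1-r^2)$ if $r\le\sqrt2-1=\tan(\pi/8)$, and $\tan\beta>1$ otherwise. □

We now turn to finite differences. On the uniform grid of width $h$, with zero boundary values, let $M_h(u)$ be the five-point matrix of the form

$$\sum_{\{x,x'\}}k\Big(\frac{u(x)+u(x')}2\Big)\big(v(x)-v(x')\big)\big(\varphi(x)-\varphi(x')\big), \tag{11}$$

summed over the grid edges. For a smooth problem let $u_h^*$ be the vector of nodal values of $u^*$, and consider the system $M_h(u)u=M_h(u_h^*)u_h^*$.

**Corollary 3.1.** Each assertion of theorem 3.1 about a given smooth problem holds also for its five-point system, for all sufficiently small $h$. Where one problem serves for all $q<1$, the bound on $h$ is independent of $q$. The constant and the neighborhood in (4) may depend on $h$.

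*Proof.* Identify grid functions with the space $H_h\subset H$ of piecewise linear functions on the standard triangulation by right triangles. Let $\Pi_h$ be the orthogonal projection onto $H_h$ for $(\cdot,\cdot)_{u^*}$, and let $K_h$ be the discrete counterpart of $K$.

Each interior grid edge is a leg of two triangles. Hence at $u_h^*$ the form (11) equals $\int A_h\nabla v\cdot\nabla\varphi$, where $A_h$ is diagonal and $A_h=k(u^*)I+O(h)$ uniformly. Differentiating (11) gives

$$\int A_h\nabla(K_hv)\cdot\nabla\varphi=-\int C_hv\cdot\nabla\varphi\qquad(v,\varphi\in H_h).$$

On each triangle, each component of $C_hv$ is a product of three factors taken on the corresponding leg: $k'$ at the mean of $u_h^*$, the difference quotient of $u_h^*$, and the mean of $v$. Thus $\|C_hv-k'(u^*)v\nabla u^*\|_{L^2}\le Ch\|v\|_H$, and consequently

$$\|K_hv-\Pi_hKv\|_H\le Ch\|v\|_H .$$

Formula (7) defines $K$ as a compact operator on $H$. Its nonzero eigenvalues are the same as on $Y$, since it maps $H\subset L^p$ into $W_0^{1,p}$. As $\Pi_h\to I$ strongly, $K_h\Pi_h\to K$ in norm. So the spectra converge in the Hausdorff metric, and the spectral projections near each nonzero eigenvalue converge [9, chapter IV]. All the inequalities on eigenvalues in the proof of theorem 3.1 can be taken strict. That proof therefore gives (i)–(iii) for small $h$.

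For (iv) we also need a discrete eigenvector $v$ for which (11) vanishes at $\varphi=v$. Let $J$ be the quarter turn of the square. By Schwarz's lemma $\Psi\circ J=i\Psi$, so the continuous eigenfunction satisfies $v\circ J=iv$, and $K_h$ commutes with $J$ acting on grid functions.

The discrete spectral subspace contains vectors $v_h\to v$ in $H$. The grid functions $\frac14\sum_{m=0}^3i^{-m}v_h\circ J^m$ lie in that subspace and tend to $v$ in $L^2$, so they are nonzero for small $h$. The subspace thus contains an eigenvector with $v\circ J=iv$. For this vector, invariance under $J$ shows that (11) at $\varphi=v$ equals its own negative. The proof of lemma 3.2 now applies. □

**Remarks.**

(i) The optimal step $\tau^*$ depends only on the contrast. If $\sup k/\inf k<e^{2\pi}$, one fixed step converges locally for every $f$.

(ii) For $k(u)=1+u^2$ and $\mathcal I=[0,A]$, the three critical contrasts correspond to $A\approx3.54$ (spectral), $A\approx4.71$ (unit) and $A\approx23.1$ (best rule).

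(iii) The test solution in [12] has $A=1/16$, which for this $k$ gives $2r<0.0013$. That experiment is far from these thresholds.

## 4. A nonconvergent example

In this section $k(u)=1+u^2$ and $0<\eta\le1/2$. By (8), the map $\Psi$ carries problem (1) and the iteration (2), (3) from $\mathbb D$ to $\Omega$, with $f$ replaced by $|\Psi'|^2f\circ\Psi$. It preserves $Y$, $H$ and $C_c^\infty$. We therefore work on $\mathbb D$.

Take $p$ from (M) for $1\le a\le2$, and put $W=W_0^{1,p}(\mathbb D)$. Let $X$ be the closure of $W$ in $C^\gamma(\overline{\mathbb D})$, where $0<\gamma<1-2/p$. The embeddings $W\subset X\subset Y$ are compact.

The rotations $(R_\omega u)(t,\theta)=u(t,\theta+\omega)$ form a strongly continuous group of isometries on $W$, $X$, $H$, $C(\overline{\mathbb D})$ and $L^2(dt\,d\theta)$. Define

$$S=I+(R_\omega-I)/\tau .$$

On mode $m$, this is multiplication by $1+(e^{im\omega}-1)/\tau$. For $\tau>0$ with $\tau\ne2$, a Neumann series shows that $S$ is invertible on each of these spaces. The inverse is locally bounded and strongly continuous in $(\tau,\omega)$.

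Suppose that $f$ is rotation invariant and that a nonradial $u\in W$ satisfies

$$Su=T(u),\qquad (R_\omega z,z)_{R_\omega u}=0,\quad\text{where } z=(S-I)u. \tag{12}$$

Then $z=T(u)-u$, and $z\neq0$ because the solution is radial. Also $u+\tau z=R_\omega u$. By (5), if $\varepsilon<1/\tau<1/\varepsilon$, the PSG method started at $u_0=u$ and $\alpha_0=1/\tau$ produces $u_j=R_\omega^ju$ and $\alpha_j=\alpha_0$ for all $j$.

We solve the first equation of (12) by the reduction used for rotating waves in bifurcation theory [5]. To satisfy the second, we add a rapid oscillation to $f$. It hardly moves the iterates, but it changes the inner products in (5). The next two lemmas provide these ingredients.

**Lemma 4.1.** There are a radial problem with solution $U$, $\|U\|\le\eta/2$, numbers $\tau_0>0$, $\tau_0\ne2$, and $\omega_0$, and an integer $n\ge1$ with the following properties.

(i) The spectral radius of $K$ is less than $0.02$.

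(ii) Let $S_0$ be the operator $S$ for $(\tau_0,\omega_0)$. Among complex functions in $X$ that are $2\pi/n$-periodic in $\theta$, the kernel of $S_0-K$ is spanned by a function $v$ of mode $n$ and its conjugate.

(iii) $Kv=\mu v$ with $\mu$ nonreal, and $v=\sinh(nt)e^{in\theta}$ near $t=0$.

*Proof.* Apply theorem 2.1 with $\mathcal I=[0,\eta/2]$. Then $2r\le1/(16\pi)<0.02$, which gives (i). Since $D_r$ has interior points, we can choose the radial problem to have a mode 1 eigenvalue $\lambda$ with $\tau_0:=2\operatorname{Re}(1/\lambda)\ne2$. Then $|1-\tau_0\lambda|=1$, and we put $e^{i\omega_0}=1-\tau_0\lambda$. On mode 1, $S_0$ acts as $1-\lambda$. Hence the kernel of $S_0-K$ contains a function of mode 1.

This kernel is finite dimensional, and it is invariant under rotations and conjugation. It is therefore spanned by functions of finitely many modes. Let $n$ be the largest of them. Among $2\pi/n$-periodic functions only the modes $0$ and $\pm n$ remain. Mode $0$ is excluded because $1$ is not an eigenvalue of $K$.

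On mode $n$, the invertible operator $S_0$ acts as a number $\mu\ne0$. This number is an eigenvalue of $K$, and it is nonreal by theorem 2.1(i). By lemma 2.1, an eigenfunction $Ve^{in\theta}$ gives a solution $y=e^{w/\mu}V$ of

$$(e^{\zeta w}y')'=n^2e^{\zeta w}y,\qquad y(0)=0 .$$

This determines $V$ up to a factor. Near $t=0$ we have $w=0$, so $V$ is a nonzero multiple of $\sinh(nt)$ there. □

The second lemma is an oscillating test function argument of the kind used in homogenization [16].

**Lemma 4.2.** Let $\chi\in C_c^\infty(0,\infty)$ be real, and put

$$F_\nu=\chi(t)\cos(\nu t)\nabla t,\qquad P_\nu(u)=-M(u)^{-1}\operatorname{div}F_\nu .$$

Let $\mathcal B\subset X$ be bounded, with $\|u\|\le1$ on $\mathcal B$. Then, as $\nu\to\infty$ and uniformly for $u\in\mathcal B$,

$$\nabla P_\nu(u)-F_\nu/k(u)\to0\ \text{ in }L^p,\qquad \|P_\nu(u)\|_X\to0,\qquad\|P_\nu'(u)\|_{X\to X}\to0 .$$

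*Proof.* By (M), $P_\nu(u)$ is bounded in $W$. Let $\delta>0$. Since $\mathcal B$ is precompact in $Y$, there is a finite set of smooth functions such that each $1/k(u)$, $u\in\mathcal B$, is uniformly within $\delta$ of one of them, say $a$. Put $\varphi=\nu^{-1}a\chi\sin(\nu t)$. For large $\nu$ we have $\|\varphi\|\le\delta$ and $\|F_\nu-k(u)\nabla\varphi\|\le C\delta$. Since

$$M(u)(P_\nu(u)-\varphi)=-\operatorname{div}(F_\nu-k(u)\nabla\varphi),$$

(M) gives $\|P_\nu(u)-\varphi\|_W\le C\delta$. This proves the first limit and shows that $P_\nu(u)\to0$ in $Y$. The second limit follows from the compactness of $W\subset X$.

For the third, take any sequences $u_\nu\in\mathcal B$ and $\|v_\nu\|_X\le1$. Passing to a subsequence, we may assume that both converge in $Y$. Since $\nabla P_\nu(u_\nu)$ tends weakly to zero in $L^p$, so does $k'(u_\nu)v_\nu\nabla P_\nu(u_\nu)$. The operators $M(u_\nu)^{-1}$ converge in norm. By (7), $P_\nu'(u_\nu)v_\nu$ tends to zero weakly in $W$, and hence strongly in $X$. □

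**Theorem 4.1.** Let $k(u)=1+u^2$ and $0<\eta\le1/2$. There are $f\in C_c^\infty(\Omega)$, $u_0\in Y\cap H$ and $\alpha_0\in(0.4,0.6)$ such that $\|u^*\|\le\eta$ and:

(i) the PSG iterates (2), (3) satisfy, for all $j$,
$$\alpha_j=\alpha_0,\qquad\|u_j\|\le\eta,\qquad\|u_j-u^*\|=\|u_0-u^*\|>0;$$

(ii) the iterates with unit steps from the same $u_0$ converge to $u^*$, and $\limsup_j\|u_j-u^*\|^{1/j}\le\eta^2/\pi$.

*Proof.* Let $f_0$, $T$ and $K$ belong to the problem of lemma 4.1. From now on all functions are $2\pi/n$-periodic in $\theta$. Choose $t_0>0$ such that $U=0$ and $v=\sinh(nt)e^{in\theta}$ for $t\le t_0$. Choose $t_1\in(0,t_0)$ and $\chi\in C_c^\infty(0,t_0)$ with $\chi(t_1)\ne0$. The right-hand side will be

$$f=f_0-s\operatorname{div}F_\nu .$$

It is smooth, compactly supported and rotation invariant, and its Picard map is $T+sP_\nu$. We shall fix, in this order, a ball $\mathcal B$, a disk $\Sigma$, an amplitude $b$, a bound $s_0$ for $s$, and the frequency $\nu$.

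*Step 1: unit steps.* By lemma 4.1(i), $X$ has an equivalent norm in which $K$ has norm at most $1/4$. Let $\mathcal B$ be a closed ball about $U$ in that norm, so small that $T'$ has norm at most $1/3$ and $\|u\|\le\eta$ on $\mathcal B$. Let $s_0$ be any fixed number. By lemma 4.2, for large $\nu$ and $0\le s\le s_0$, the map $T+sP_\nu$ is a contraction of $\mathcal B$ into itself. Its fixed point is $u^*$, so $\|u^*\|\le\eta$. Assertion (ii) then holds for every $u_0\in\mathcal B\cap H$, with the rate given by theorem 3.1(iii) for $\mathcal I=[-\eta,\eta]$.

*Step 2: the linear problem.* Let $\Sigma$ be a small closed disk centered at $\mu$. For $\sigma\in\Sigma$ define $\tau$ and $\omega$ continuously by

$$\tau=2\operatorname{Re}\frac1{1-\sigma},\qquad e^{in\omega}=1-\tau(1-\sigma)=-\frac{1-\sigma}{1-\bar\sigma},$$

with $(\tau,\omega)=(\tau_0,\omega_0)$ at $\sigma=\mu$. The corresponding operator $S_\sigma$ acts on mode $n$ as multiplication by $\sigma$. We take $\Sigma$ so small that $\tau\ne2$, $\sigma$ is nonreal and $|\sigma|<0.03$. Then $|\tau-2|<0.1$ and $0<|\arg(1-\sigma)|<0.04$, so

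$$\cos n\omega<0,\qquad\cos2n\omega>0,\qquad e^{2in\omega}\ne1. \tag{13}$$

On mode $n$, the operator $\mu-K$ has index zero and a one-dimensional kernel. Choose $\psi\in W$ of mode $n$ outside its range. After shrinking $\Sigma$, the system

$$(\sigma-K)v_\sigma=c_\sigma\psi,\qquad v_\sigma=V_\sigma(t)e^{in\theta},\qquad V_\sigma(t_1)=\sinh(nt_1)$$

has a unique solution $(v_\sigma,c_\sigma)$, which is holomorphic in $\sigma$. We have $c_\mu=0$, and each zero of $c_\sigma$ is an eigenvalue of $K$. Nonzero eigenvalues are isolated. We may thus assume that $c_\sigma\ne0$ on $\partial\Sigma$, where it has positive winding number.

For real $e\in X$ put

$$\ell(e)=\frac1{\pi\sinh(nt_1)}\int_0^{2\pi}e(t_1,\theta)\,\mathrm e^{-in\theta}\,d\theta,$$

so that $\ell(\operatorname{Re}cv_\sigma)=c$. On the real space $X\times\mathbb C$ define

$$\mathcal A_\sigma(e,c)=\big(e-S_\sigma^{-1}(Ke+\operatorname{Re}c\psi),\ \ell(e)\big).$$

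This is a compact perturbation of the identity. It is norm continuous in $\sigma$, because $K$ is compact and $S_\sigma^{-1}$ is strongly continuous.

If $\mathcal A_\mu(e,c)=0$, the component of mode $n$ gives $c=0$. Lemma 4.1(ii) and $\ell(e)=0$ then give $e=0$. After shrinking $\Sigma$ once more, $\mathcal A_\sigma^{-1}$ therefore exists and is uniformly bounded, and

$$\mathcal A_\sigma^{-1}(0,1)=(\operatorname{Re}v_\sigma,c_\sigma).$$

*Step 3: the nonlinear problem.* For $b>0$ consider the system

$$S_\sigma u=T(u)+sP_\nu(u)+\operatorname{Re}c\psi,\qquad\ell(u)=b \tag{14}$$

in the unknowns $(u,c)$. Put $e=u-U$ and $N(e)=T(U+e)-U-Ke$. Then (14) reads

$$(e,c)=\mathcal A_\sigma^{-1}\big(S_\sigma^{-1}[N(e)+sP_\nu(U+e)],\ b\big). \tag{15}$$

As a map from $X$ to $W$, $N$ satisfies $N(e)=O(\|e\|_X^2)$ and $N'(e)=O(\|e\|_X)$.

First let $s=0$. For a suitable $C$ and all small $b$, the right side of (15) maps the ball of radius $Cb$ into the ball of radius $Cb/2$, with Lipschitz constant at most $1/4$. We obtain a solution $(\hat u,\hat c)$, continuous in $\sigma$, with

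$$\hat u=U+b\operatorname{Re}v_\sigma+O(b^2),\qquad\hat c=bc_\sigma+O(b^2), \tag{16}$$

uniformly on $\Sigma$. By (14), the continuity and the expansion of $\hat u$ hold also in $W$. Define

$$\hat z=(S_\sigma-I)\hat u,\qquad Z=(I-S_\sigma^{-1})\frac1{k(\hat u)},$$

$$Q_0(\sigma)=(R_\omega\hat z,\hat z)_{R_\omega\hat u},\qquad Q_1(\sigma)=\iint k(R_\omega\hat u)\,\chi^2\,Z\,R_\omega Z\,d\theta\,dt .$$

From (16) and (10),

$$Q_0=\tfrac12b^2|\sigma-1|^2\,(v_\sigma,\bar v_\sigma)_U\cos n\omega+O(b^3).$$

On the support of $\chi$ we have $U=0$, and so

$$1/k(\hat u)=1-\tfrac12b^2|V_\sigma|^2-\tfrac12b^2\operatorname{Re}v_\sigma^2+O(b^3).$$

The operator $I-S_\sigma^{-1}$ acts on each circle $t=\text{const}$ separately, and it annihilates radial functions. By (13), it multiplies mode $2n$ by a number $d_\sigma\ne0$. Hence $Z=-\frac12b^2\operatorname{Re}(d_\sigma v_\sigma^2)+O(b^3)$ on the support of $\chi$, and

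$$Q_1=\frac\pi4b^4|d_\sigma|^2\cos2n\omega\int\chi^2|V_\sigma|^4\,dt+O(b^5).$$

The integral is positive, since $\chi(t_1)V_\sigma(t_1)\ne0$. In view of (13), we can fix $b$ so small that $U+e\in\mathcal B$ throughout the ball of radius $Cb$, and

$$Q_0<0<Q_1\ \text{ on }\Sigma,\qquad|\hat c-bc_\sigma|<b|c_\sigma|\ \text{ on }\partial\Sigma. \tag{17}$$

Then we fix $s_0>0$ such that $Q_0+\frac12s_0^2Q_1>0$ on $\Sigma$.

*Step 4: the effect of the oscillation.* By lemma 4.2, for large $\nu$ the right side of (15) is still a contraction of the same ball, uniformly for $(\sigma,s)\in\Sigma\times[0,s_0]$. The resulting solution $(u,c)$ is continuous in $(\sigma,s)$. It tends uniformly to $(\hat u,\hat c)$ in $X\times\mathbb C$ as $\nu\to\infty$. By (14),

$$u=S_\sigma^{-1}\big(T(u)+\operatorname{Re}c\psi\big)+sS_\sigma^{-1}P_\nu(u).$$

Thus $u$ is also continuous with values in $W$, and the first term tends to $\hat u$ in $W$.

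The operator $S_\sigma^{-1}$ commutes with $\partial_t$, $\partial_\theta$ and multiplication by functions of $t$. So for $z=(S_\sigma-I)u$, lemma 4.2 gives

$$z_t=\hat z_t+s\chi\cos(\nu t)Z+o(1),\qquad z_\theta=\hat z_\theta+o(1)$$

in $L^2(dt\,d\theta)$, uniformly in $(\sigma,s)$. Insert this in (8) and use $\cos^2\nu t=\frac12(1+\cos2\nu t)$. The Riemann–Lebesgue lemma, which holds uniformly on compact subsets of $L^1$, yields

$$Q(\sigma,s):=(R_\omega z,z)_{R_\omega u}\longrightarrow Q_0(\sigma)+\tfrac12s^2Q_1(\sigma)$$

uniformly on $\Sigma\times[0,s_0]$.

*Step 5: conclusion.* By (17), we can fix $\nu$ so large that step 1 applies and

$$Q(\sigma,0)<0<Q(\sigma,s_0)\ \text{ on }\Sigma,\qquad|c-bc_\sigma|<b|c_\sigma|\ \text{ on }\partial\Sigma\times[0,s_0].$$

The linear homotopy between the continuous maps $(c,Q)$ and $(bc_\sigma,\,s-s_0/2)$ then has no zero on the boundary of $\Sigma\times[0,s_0]$. The Brouwer degree of the second map is the winding number of $c_\sigma$, which is positive. Hence $c=Q=0$ at some $(\sigma,s)$.

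At that point $u\in\mathcal B\cap W$ satisfies (12) for the right-hand side $f$. It is not radial, because $\ell(u)=b\neq0$. With $u_0=u$ and $\alpha_0=1/\tau\in(0.4,0.6)$, the PSG iterates are $R_\omega^ju$. Since $u^*$ is radial and rotations preserve the maximum norm, (i) follows. □

## 5. Final remarks

The convergence theorems of [12] concern minimization and are not affected by our results. For their application to (1) with exact frozen-coefficient solves, theorem 3.1 shows that no line search or adaptive steplength can improve on one explicit constant step in the worst case. Any improvement of that bound must change the search direction. Theorem 4.1 shows that small contrast alone does not justify omitting the globalization.

Several questions remain open.

- For the spectral rule we have only a lower bound on the worst-case local factor.
- Theorem 4.1 concerns the continuous problem and a rapidly oscillating $f$. We do not know whether its orbit attracts nearby starting points, or whether a similar orbit exists on a fixed grid.
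- The proof of theorem 4.1 uses $k'(0)=0$, so it does not cover the affine conductivity also tested in [12]. Theorem 3.1 does cover that conductivity, on any interval $\mathcal I$ where it is positive.
- We have not analyzed inexact solves such as SSOR.

## References

[1] B.M. Averick and J.M. Ortega, Solution of nonlinear Poisson-type equations, Appl. Numer. Math. 8 (1991) 443–455.

[2] J. Barzilai and J.M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141–148.

[3] D.J. Bergman, The dielectric constant of a composite material – a problem in classical physics, Phys. Rep. 43 (1978) 377–407.

[4] Y.H. Dai, L.Z. Liao and D. Li, An analysis of the Barzilai and Borwein gradient method for unsymmetric linear equations, in: *Optimization and Control with Applications* (Springer, New York, 2005).

[5] M. Golubitsky, I. Stewart and D.G. Schaeffer, *Singularities and Groups in Bifurcation Theory*, Vol. II (Springer, New York, 1988).

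[6] K. Gröger, A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations, Math. Ann. 283 (1989) 679–687.

[7] P. Heid and T.P. Wihler, A modified Kačanov iteration scheme with application to quasilinear diffusion models, ESAIM Math. Model. Numer. Anal. 56 (2022) 433–450.

[8] I. Hlaváček, M. Křížek and J. Malý, On Galerkin approximations of a quasilinear nonpotential elliptic problem of a nonmonotone type, J. Math. Anal. Appl. 184 (1994) 168–189.

[9] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. (Springer, Berlin, 1976).

[10] M. Khrais and B. Verfürth, Adaptive iterative numerical homogenization for quasilinear nonmonotone elliptic PDE, arXiv:2606.27256 (2026).

[11] W. La Cruz, J.M. Martínez and M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, Math. Comp. 75 (2006) 1429–1448.

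[12] F. Luengo, M. Raydan, W. Glunt and T.L. Hayden, Preconditioned spectral gradient method, Numer. Algorithms 30 (2002) 241–258.

[13] E. Meli, B. Morini, M. Porcelli and C. Sgattoni, Solving nonlinear systems of equations via spectral residual methods: stepsize selection and applications, arXiv:2005.05851 (2020).

[14] N.G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa 17 (1963) 189–206.

[15] B. Molina and M. Raydan, Preconditioned Barzilai–Borwein method for the numerical solution of partial differential equations, Numer. Algorithms 13 (1996) 45–60.

[16] L. Tartar, *The General Theory of Homogenization* (Springer, Berlin, 2009).

[17] S. Yang and Y.-X. Yuan, The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces, arXiv:2608.07839 (2026).
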